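\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shapley Value Fairness for Indivisible Items:\\ Rounding Lotteries with Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley value fairness, introduced by Bei, Lu, Wu and Zhou, asks that every agent receive a fraction of her Shapley value in the welfare maximization game, without monetary transfers. They determined the best worst-case fraction for divisible items and concave valuations, and left indivisible items open. We treat indivisible items and $n$ agents with arbitrary monotone subadditive valuations. Up to the value of one item, every agent can be given an $\Omega(1/\ln n)$ fraction of her Shapley value, and this is asymptotically tight.

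Our main result concerns individual instances, and applies to any benchmark. For every lottery over allocations, and more generally for every solution of the configuration LP, there is a single allocation in which every subadditive agent receives an $\Omega(1/(\log^* n)^2)$ fraction of her expected value, up to the value of one item. Here $\log^*$ is the iterated logarithm. Standard rounding loses a factor $O(\log n)$, and the recent constant guarantees for the maximin share rely on each agent claiming all items at the same rate. As a consequence, on every subadditive instance, one allocation approximates the Shapley values as well as the best lottery does, up to one item and a factor $O((\log^* n)^2)$. All results are existential.
\end{abstract}

\section{Introduction}

When valuations measure what agents produce from resources, a fair division should reflect what each agent contributes. Bei, Lu, Wu and Zhou~\cite{BLWZ} formalized this idea as \emph{Shapley value fairness} (SVF). A coalition is worth the largest welfare that its members can obtain from all the resources, and each agent is entitled to her Shapley value~\cite{Shapley} in this game. With money, these entitlements can be met exactly~\cite{Moulin}. Without money, Bei et al.\ showed that they can be met within a factor $\Theta(\ln n)$ for divisible items and concave valuations, and they showed how to approach the best factor of each instance. They asked what happens for indivisible items.

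Consider a facility that assigns instruments to laboratories. Suppose first that there is one instrument, from which three laboratories would generate values $9$, $5$ and $3$. Their Shapley values are $6$, $2$ and $1$. A lottery with probabilities $10/21$, $6/21$ and $5/21$ gives each laboratory $5/7$ of its entitlement in expectation, but every outcome leaves two of them with nothing. A guarantee about the outcome must therefore allow an error of one item. This error matters little when each entitlement is worth many items, as with time slots on many instruments. The question is then whether one allocation can deliver, to all agents at once, what a lottery promises them on average.

For additive valuations it can, up to one item~\cite{BD}. Research output is rarely additive, however. A laboratory may have several alternative projects, and fragments of different projects need not add up to anything. We assume only \emph{subadditivity}: the union of two bundles is worth at most the sum of their values. For this class, Feige~\cite{Feige09} showed how to round the configuration LP while keeping half of the total welfare. Serving \emph{every} agent is harder. Repeating Feige's rounding $O(\log n)$ times and then resolving the overlaps, as in~\cite{FH,Feige25}, loses a factor $O(\log n)$. We know of no better bound in terms of $n$ in the literature.

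Much more is known when each agent $i$ claims every item with probability at most $b_i$, where $\sum_i b_i\le 1$. This is the setting of the maximin and anyprice shares, in which a constant loss was recently achieved~\cite{FF,MMS9}. Claims based on contribution do not have this form. A laboratory has a strong claim on the instruments of its own field and a weak claim on the others. The largest probabilities of the agents can then sum to $\Theta(n)$, even though no item is overclaimed.

\subsection{Our Results}

Throughout, valuations are monotone and subadditive, and $\mu_i$ is the largest value of agent $i$ for a single item.

We first settle the worst case. There is always an allocation that gives every agent $i$ at least $\phi_i/O(\ln n)-\mu_i$, where $\phi_i$ is her Shapley value (Theorem~\ref{thm:upper}). The logarithm is necessary even for additive valuations (Theorem~\ref{thm:lower}). Thus the ratio has the same order as for divisible items.

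Many instances have lotteries that do far better than the worst case, and a logarithmic rounding loss would erase this advantage. Our main result (Theorem~\ref{thm:main}) shows that very little is lost. Given random bundles $S_1,\dots,S_n$ that use each item at most once in expectation, there is an allocation with
\[
v_i(A_i)\ \ge\ \frac{\E[v_i(S_i)]}{O((\log^* n)^2)}-\mu_i\qquad\text{for every agent } i.
\]
The bound does not depend on the number of items. It applies to the Shapley value, and equally to any other vector of utilities that a lottery can achieve.

The proofs do not give polynomial-time algorithms, and the constants are large. We do not claim that the factor $(\log^* n)^2$ is optimal.

\subsection{Related Works}

For subadditive agents with equal entitlements, the guaranteed fraction of the maximin share was raised to $\Omega(1/\log\log n)$ by Seddighin and Seddighin~\cite{SS} and Feige~\cite{Feige25}, to $\Omega(1/\log^* n)$ by Li and Sun~\cite{LS}, and to a constant by Feige and Fine~\cite{FF} and in~\cite{MMS9}. The arguments of~\cite{SS,LS,FF} first serve most agents, and then use the fact that the few remaining agents compete little for each item. This step fails for general lotteries, where the remaining agents may all want the same items.

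The configuration LP is also central to max-min allocation. Without an additive error, its integrality gap is $\Theta(\sqrt n)$ for both additive and subadditive valuations~\cite{BS,CFHLZ}. For restricted assignment with a submodular valuation on $m$ items, Bamas, Garg and Rohwedder~\cite{BGR} obtained a factor $O(\log\log m)$, which was recently improved to a constant~\cite{Arb}. Submodular valuations have additive lower bounds that are tight on any given bundle. Subadditive valuations need not have them.

Several of our tools come from earlier work. The bound on the Shapley value is from~\cite{BLWZ}. Our tree constructions build on the guiding graphs of~\cite{Feige09,SS}. The bidding lemma is a variant of those in~\cite{FFGL,MNP,LS,FF}. The search over sparser and sparser random bundles follows D\"utting, Kesselheim and Lucier~\cite{DKL}, and the use of dual prices to bound the value of lost items is close to~\cite{FF}. Multiplicative price updates are standard (see, e.g.,~\cite{BGN}). Our entropy bound adapts the argument for read-$k$ families~\cite{GLSS}, and our last step is a weighted form of Lipschitz percolation~\cite{DDGHS}.

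\section{Preliminaries}

There are $n\ge2$ agents $N=[n]$ and a finite set $M$ of indivisible items. A \emph{valuation} is a function $v:2^M\to\bR_{\ge0}$ with $v(\emptyset)=0$ that is monotone and satisfies $v(X\cup Y)\le v(X)+v(Y)$. Agent $i$ has valuation $v_i$, and $\mu_i=\max_{e\in M}v_i(\{e\})$.

A \emph{$d$-multi-allocation} gives each agent a bundle so that every item lies in at most $d$ bundles. An \emph{allocation} is the case $d=1$; unused items can be handed out arbitrarily. A \emph{lottery} is a distribution over allocations.

A \emph{profile} specifies a random bundle $S_i$ for each agent. The \emph{marginals} of $S_i$ are $y_i(e)=\Pr[e\in S_i]$, and the \emph{congestion} of the profile is $\max_e\sum_i y_i(e)$. Profiles of congestion at most $1$ are the solutions of the configuration LP. Every lottery defines one.

For vectors $b,z\in\bR^M$ we write $z(X)=\sum_{e\in X}z(e)$ and $\{b>z\}=\{e:b(e)>z(e)\}$. Let $H_n=\sum_{j\le n}1/j$, and let $\log^* n$ be the number of applications of $\log_2$ needed to bring $n$ to at most $1$.

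\subsection{Shapley Value Fairness up to One Item}

For $T\subseteq N$, let $f(T)$ be the largest value of $\sum_{i\in T}v_i(A_i)$ over all allocations. Let $P_i$ be the set of predecessors of $i$ in a uniformly random order of $N$. The \emph{Shapley value} of $i$ is $\phi_i=\E[f(P_i\cup\{i\})-f(P_i)]$.

\begin{definition}[SVF up to One Item]
An allocation is \emph{$\alpha$-SVF1} if $v_i(A_i)\ge\phi_i/\alpha-\mu_i$ for every agent $i$.
\end{definition}

If $\mu_i\le\phi_i/(2\alpha)$ for all $i$, such an allocation is $2\alpha$-SVF in the sense of~\cite{BLWZ}, with no additive error.

\begin{definition}[Optimal Lottery Ratio]
The \emph{optimal lottery ratio} $\alpha^*$ of an instance is the least $\alpha\ge1$ for which some lottery has $\E[v_i(A_i)]\ge\phi_i/\alpha$ for every agent $i$.
\end{definition}

\subsection{Tools for Subadditive Valuations}

The following theorem lets us work with multi-allocations. Feige proves the stronger bound $v_i(X_i)/d-\frac{d-1}{d}\mu_i$ when $d$ is a power of two.

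\begin{theorem}[Feige~\cite{Feige25}]\label{thm:feige}
For every $d$-multi-allocation $(X_i)$ there is an allocation with $v_i(A_i)\ge v_i(X_i)/(2d)-\mu_i$ for all $i$.
\end{theorem}

Next, we replace a guarantee in expectation by a guarantee for every bundle drawn.

\begin{lemma}\label{lem:split}
Let $S_i$ have marginals $y_i$, let $V_i=\E[v_i(S_i)]$, and let $\mu_i<\tau\le V_i/2$. There is a random bundle that always has value at least $\tau$ and has marginals at most $4\tau y_i/V_i$.
\end{lemma}
\begin{proof}
Cut each bundle $S$ greedily into $k(S)$ disjoint pieces with values in $[\tau,2\tau]$ and a remainder of value less than $\tau$. Subadditivity gives $v_i(S)\le2\tau k(S)+\tau$, so $\E[k(S_i)]\ge V_i/(4\tau)$. Draw $S$ with probability proportional to $k(S)\Pr[S_i=S]$, and take a uniformly random piece. It contains $e$ with probability at most $y_i(e)/\E[k(S_i)]$.
\end{proof}

Finally, an agent can bid so as to do well against any fixed opposing bids of small expected cost. Bids are only a device for dividing items, and no payments are made.

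\begin{lemma}[Bidding]\label{lem:bid}
Let $u$ be a valuation, let $S$ be a random bundle with marginals $y$ such that always $u(S)\ge1$, and let $K\ge2$ be an integer. There is a random vector $b\ge0$ with finitely many values, which vanishes where $y$ does and has $b(M)\le1$, such that
\[
\Pr\big[u(\{b>z\})<1/2\big]\le2/K\qquad\text{for every fixed } z\ge0\text{ with }\ip{y}{z}\le1/K^2 .
\]
\end{lemma}
\begin{proof}
First fix $S$. Using a fine grid, choose a finite set $\mathcal Z\subset\bR_{\ge0}^S$ of vectors with sum at most $1/(K-1)$, such that every $z\ge0$ with $z(S)\le1/K$ is strictly below some member of $\mathcal Z$ on all of $S$. Consider the following zero-sum game. The opponent picks $z'\in\mathcal Z$. The bidder picks the coordinatewise maximum $b$ of $K-1$ members of $\mathcal Z$, and loses if $u(\{e\in S:b(e)\ge z'(e)\})<1/2$.

Let $z_1,\dots,z_K$ be independent samples from a mixed strategy of the opponent. Each item of $S$ is missing from at most one of the $K$ sets $\{e\in S:\max_{l'\ne l}z_{l'}(e)\ge z_l(e)\}$. So any two of them cover $S$, and at most one has value below $1/2$. By symmetry, bidding the maximum of $K-1$ samples loses with probability at most $1/K$. By the minimax theorem, one mixed strategy achieves this against all of $\mathcal Z$.

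Now draw $S$, play its strategy, and bid zero outside $S$. Markov's inequality gives $\Pr[z(S)>1/K]\le1/K$, and the lemma follows.
\end{proof}

\section{Shapley Value Fairness for Subadditive Valuations}

This section determines the worst-case ratio. It also introduces, in a simple form, a symmetry argument that we need for the main theorem.

\subsection{Logarithmic Approximation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Every instance with monotone subadditive valuations has an $O(\ln n)$-SVF1 allocation.
\end{theorem}

We start from the argument of~\cite{BLWZ}, which does not need divisibility.

\begin{lemma}\label{lem:shapley}
There is a profile of congestion at most $H_n$ with $\E[v_i(S_i)]\ge\phi_i$ for all $i$.
\end{lemma}
\begin{proof}
Fix an optimal allocation for each coalition, and let $S_i$ be the bundle of $i$ in the allocation for $P_i\cup\{i\}$. The other bundles have total value at most $f(P_i)$, so $v_i(S_i)\ge f(P_i\cup\{i\})-f(P_i)$. Given the set of the first $j$ agents, the $j$-th agent is uniform in this set. She therefore receives a given item with probability at most $1/j$. Summing over $j$ bounds the congestion.
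\end{proof}

Repeated rounding would multiply this congestion by another logarithm. The next lemma makes the two losses add.

\begin{lemma}\label{lem:additive}
Suppose that a profile has congestion at most $C$ and that always $v_i(S_i)\ge\tau_i$. Let $d=\lceil2C+2\log_2n\rceil+3$. There is a $d$-multi-allocation in which every agent $i$ has value at least $\tau_i/2$.
\end{lemma}
\begin{proof}
Take the infinite bipartite tree with two kinds of nodes, \emph{worlds} and \emph{links}, in which every world is adjacent to one link of each agent and every link is adjacent to $2n$ worlds. Each link of agent $i$ carries an independent copy of $S_i$. Each world carries an independent uniform number in $[0,1]$.

Fix an item $e$. A world is \emph{overloaded} if more than $d$ of its links contain $e$. Join two overloaded worlds if they share a link, and call the resulting components \emph{clusters}.

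We claim that almost surely all clusters are finite. Consider a path in the tree through $\ell$ worlds. If all of them are overloaded, then each has at least $d-1$ links off the path that contain $e$. These $\ell$ events are independent. If $Z$ counts such links at one world, then
\[
\Pr[Z\ge d-1]\le2^{1-d}\,\E[2^Z]\le2^{1-d}\exp(C)\le1/(4n^2).
\]
At most $(2n^2)^\ell$ such paths start at a given world. Letting $\ell\to\infty$ proves the claim.

Root each cluster at its world with the smallest number. A world that is not overloaded gives $e$ to all agents whose links contain $e$. A root gives $e$ to nobody. Any other overloaded world gives $e$ only to the agent whose link begins the path to the root. Doing this for all items defines a $d$-multi-allocation in every world.

Consider a link of agent $i$ that contains $e$. Its overloaded worlds lie in one cluster, and for all but at most one of them the path to the root begins with this link. So $i$ misses $e$ in at most one world of the link. Her bundles in any two of these worlds therefore cover the bundle of the link, and she has value below $\tau_i/2$ in at most one of them. The construction is symmetric in the $2n$ worlds of the link. Hence in a fixed world each agent fails with probability at most $1/(2n)$, and with positive probability nobody fails.
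\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the profile of Lemma~\ref{lem:shapley} and let $\tau_i=\E[v_i(S_i)]/4$. Agents with $\mu_i\ge\tau_i$ need no items. Applying Lemma~\ref{lem:split} to the others keeps the congestion at most $H_n$. Lemma~\ref{lem:additive} and Theorem~\ref{thm:feige} give each of them at least $\phi_i/(16d)-\mu_i$, where $d=O(\ln n)$.
\end{proof}

\subsection{Lower Bound}

The hard instance of~\cite{BLWZ} remains hard when its item is cut into small pieces.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\alpha<H_n$, some instance with additive valuations has no $\alpha$-SVF1 allocation.
\end{theorem}
\begin{proof}
Take $m$ items and $v_i(X)=\beta^{-i}|X|/m$ with $\beta>1$. With probability $1/i$, agent $i$ precedes agents $1,\dots,i-1$, and then she contributes at least $\beta^{-i}(1-1/\beta)$. So an $\alpha$-SVF1 allocation has $(|A_i|+1)/m\ge(1-1/\beta)/(\alpha i)$. Summing over $i$ gives $\alpha(1+n/m)\ge(1-1/\beta)H_n$, which is false for large $m$ and $\beta$.
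\end{proof}

\section{Rounding Lotteries: Per-Instance Bounds}

We now prove the main result.

\begin{theorem}[Rounding]\label{thm:main}
There is an absolute constant $c$ with the following property. For any $n\ge2$ agents with monotone subadditive valuations and any profile of congestion at most $1$, there is an allocation such that
\[
v_i(A_i)\ \ge\ \frac{\E[v_i(S_i)]}{c\,(\log^* n)^2}-\mu_i\qquad\text{for every agent } i.
\]
\end{theorem}

Applying it to an optimal lottery, and recalling Theorem~\ref{thm:upper}, gives the following.

\begin{corollary}
Every instance with monotone subadditive valuations has an allocation that is $O(\min\{\ln n,\ \alpha^*(\log^* n)^2\})$-SVF1.
\end{corollary}

The core of the proof concerns valuations that lie \emph{below} an additive function. The additive function may be exponentially large in a parameter $D$, while the congestion need only be polynomially small in $D$. This gap is the source of the iterated logarithm.

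\begin{proposition}\label{prop:core}
There is a constant $D_0$ such that the following holds for every integer $D\ge D_0$ and any number of agents. Suppose that each agent $i$ has a valuation $u_i$ and a vector $p_i\ge0$ with $u_i(X)\le p_i(X)$ for all $X$. Suppose also that some profile of congestion at most $1/(16D^8)$ has $u_i(S_i)\ge1$ always and $\E[p_i(S_i)]\le\exp(D/8)$, for every $i$. Then there is a $6$-multi-allocation in which every agent $i$ has $u_i$-value at least $1/32$.
\end{proposition}

Section~\ref{sec:reduce} derives the theorem from the proposition. The proposition is then proved in four steps. Section~\ref{sec:overlap} limits how much the agents' bundles overlap. Section~\ref{sec:sparse} shows how to share items among sets that each meet few earlier sets. Section~\ref{sec:trial} uses bidding to produce such sets, which gives a random trial in which some agents may fail. Section~\ref{sec:combine} combines many trials so that nobody fails and each item is used in only two of them.

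\subsection{Reduction to Additively Bounded Valuations}\label{sec:reduce}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:core}]
Take $D_0$ to be a sufficiently large integer. Put $D_{k+1}=\lfloor\exp(D_k/64)\rfloor$ and $\Lambda_k=16D_k^8$. Let $R\ge1$ be least with $D_R\ge n$. Then $R=O(\log^* n)$.

Let $y_i$ be the marginals of $S_i$, and let $\tau_i=\E[v_i(S_i)]/(4\Lambda_0)$. Agents with $\mu_i\ge\tau_i$ need no items, and we remove them. Rescale the other valuations so that $\tau_i=1$.

Say that agent $i$ \emph{reaches} $k$ if she has a random bundle that always has value at least $1-k/(2R)$ and has marginals at most $y_i/\Lambda_k$. By Lemma~\ref{lem:split}, every agent reaches $0$. Her \emph{class} is the largest $k\le R$ that she reaches, and we let $S_i'$ be the corresponding random bundle. We serve each class separately.

Suppose that $i$ has class $k<R$. Call $Z$ \emph{valuable} if $v_i(Z)\ge1-(k+1)/(2R)$. The vector $y_i/\Lambda_{k+1}$ lies outside the closed convex set
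\[
\operatorname{conv}\{\mathbf 1_Z: Z\text{ valuable}\}+\bR_{\ge0}^M .
\]
A separating hyperplane, suitably scaled, gives $p_i\ge0$ with $\ip{p_i}{y_i}\le\Lambda_{k+1}$ and $p_i(Z)\ge1$ for all valuable $Z$. Thus
$\E[p_i(S'_i)]\le\Lambda_{k+1}/\Lambda_k\le\exp(D_k/8)$.
Define
\[
u_i(X)=\min_{Z\subseteq X}\big\{2R\,v_i(X\setminus Z)+p_i(Z)\big\}.
\]
This function is monotone (intersect a minimizer with the smaller set) and subadditive (take the union of two minimizers). It is at most $p_i$ and at most $2Rv_i$. Moreover $u_i(S_i')\ge1$. Indeed, if $Z$ is valuable then $p_i(Z)\ge1$, and otherwise $v_i(S_i'\setminus Z)\ge v_i(S'_i)-v_i(Z)\ge1/(2R)$. Class $k$ has congestion at most $1/\Lambda_k$. So Proposition~\ref{prop:core} gives it a $6$-multi-allocation with $v_i$-values at least $1/(64R)$.

In class $R$, let the agents bid independently according to Lemma~\ref{lem:bid}, with valuations $2v_i$ and $K=4n$. Each takes the items on which her bid exceeds the sum $z$ of the other bids. These sets are disjoint. Since $\ip{y_i/\Lambda_R}{z}\le n/\Lambda_R\le1/K^2$, an agent gets value below $1/4$ with probability at most $1/(2n)$. So in some outcome all of them get at least $1/4$.

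Together, the classes form a $(6R+1)$-multi-allocation. In the original scale, Theorem~\ref{thm:feige} gives every remaining agent at least $\tau_i/(896R^2)-\mu_i$.
\end{proof}

\subsection{Bounding the Overlaps}\label{sec:overlap}

From now on we work in the setting of Proposition~\ref{prop:core}, and inequalities involving $D$ are claimed for all sufficiently large $D$. Put
\[
\varepsilon=D^{-7},\qquad Q=\exp(D/4).
\]
Given a profile, let $U_i=\{e:y_i(e)>0\}$ and $w_{ij}=p_i(U_i\cap U_j)$. If agent $i$ holds a subset of $U_i$ and gives up all of $U_j$, she loses value at most $w_{ij}$.

\begin{lemma}\label{lem:overlap}
After doubling all $u_i$ and $p_i$, there is a profile of congestion at most $\varepsilon$ such that, for every $i$, always $u_i(S_i)\ge1$, and $\sum_jw_{ij}\le Q$.
\end{lemma}
\begin{proof}
Let $F=\exp(D/8)$ and make $D^8$ copies of every agent. The copies have total congestion at most $1/16$. We maintain item prices $\lambda(e)$, initially $1$.

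While some copy of an agent $i$ has no live request, it makes a new one. It requests a possible value $S$ of $S_i$ with $\lambda(S)\le2\ip{y_i}{\lambda}$ and $p_i(S)\le2F$. Such a set exists, because $\lambda(S_i)/\ip{y_i}{\lambda}+p_i(S_i)/F$ has mean at most $2$. The \emph{cost} of the request is $\beta=\lambda(S)\ge1$, and we update
\[
\lambda(e)\leftarrow2\lambda(e)+\beta\,p_i(e)/(2F)\qquad(e\in S).
\]
This raises $\lambda(M)$ by an amount between $\beta$ and $2\beta$. A request \emph{holds} $e$ while it is among the last $D$ requests containing $e$. It dies once the items that it has lost have $p_i$-weight more than $1/2$.

Prices only rise, so at any time the live requests have total cost at most $\lambda(M)/8$. A dead request of cost $\beta$ added at least $\beta/(4F)$ to the prices of its lost items. Each request at least doubles the prices of its items, so the additions to $\lambda(e)$ by requests that have lost $e$ sum to at most $2^{-D}\lambda(e)$. The dead requests therefore have total cost at most $4F2^{-D}\lambda(M)\le\lambda(M)/8$. Hence $\lambda(M)\le|M|+\lambda(M)/2$ at all times, and the process ends.

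At the end, each copy has a live request, which holds a set of $u_i$-value at least $1/2$ and $p_i$-weight at most $2F$. Each item lies in at most $D$ of these sets. Let each agent choose uniformly among her $D^8$ sets. The congestion is at most $D^{-7}$, and after doubling we have $\sum_jw_{ij}\le D\,p_i(U_i)\le4FD^9\le Q$.
\end{proof}

We use this profile and the doubled functions from now on. It remains to find a $6$-multi-allocation with all values at least $1/16$.

\subsection{Sets with Few Earlier Neighbors}\label{sec:sparse}

In the next lemma, a set may meet arbitrarily many later sets. Nevertheless, the probability that a whole collection of sets fails decays exponentially in its size.

\begin{lemma}\label{lem:sparse}
Let $X_1,\dots,X_L\subseteq M$ be sets, each of which meets fewer than $\Delta$ earlier ones, and let $u_1,\dots,u_L$ be valuations. There are random sets $Y_s\subseteq X_s$ such that every item lies in at most three of them and, for every $\Sigma\subseteq[L]$,
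\[
\Pr\big[u_s(Y_s)<u_s(X_s)/2\text{ for all }s\in\Sigma\big]\le\exp\big(-|\Sigma|/(36\Delta^3)\big).
\]
\end{lemma}
\begin{proof}
Let $G$ be the group generated by $g_1,\dots,g_L$ subject only to $g_s^2=1$. Its Cayley graph is a tree, in which the edge $\{h,hg_s\}$ has \emph{label} $s$. Let $G_s$ be the subgroup generated by $g_1,\dots,g_s$, and let $\psi_s:G\to G_s$ be the homomorphism that deletes all later generators.

Put $\rho=1/(18\Delta^2)$. Independently for each $s$, let $\xi_s$ mark each edge of label $s$ in $G_s$ independently with probability $\rho$. An edge of label $s$ in $G$ is \emph{open} if its image under $\psi_s$ is marked by $\xi_s$.

For an item $e$, let $I_e=\{s:e\in X_s\}$. The last of these sets meets all the others, so $|I_e|\le\Delta$. Consider the forest of open edges with labels in $I_e$. Peel it in rounds, deleting in each round all vertices with at most three remaining neighbors. Let $\mathrm{time}_e(h)$ be the round in which $h$ is deleted. Define
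\[
Y_s=\{e\in X_s:\mathrm{time}_e(1)\le\mathrm{time}_e(g_s)\}
\]
if the edge $\{1,g_s\}$ is open, and $Y_s=\emptyset$ otherwise. If $\mathrm{time}_e(1)$ is finite, then $e$ lies in at most three sets $Y_s$.

\paragraph{Step 1: Almost surely every vertex is deleted.}
Suppose that some vertices survive for an item $e$. They span a forest $\mathcal C$ of minimum degree at least $4$. Let $s$ be least such that the edges of $\mathcal C$ with labels at most $s$ have an infinite component, and let $h$ be a vertex of that component. The edges of $\mathcal C$ with labels below $s$ have finite components. By joining these, we find arbitrarily large finite sets $V\ni h$ that are unions of such components and are connected by labels in $I_e\cap[s]$.

Labels below $s$ contribute less than $2|V|$ to the sum of the degrees of $V$ in $\mathcal C$, since these edges form a forest on $V$. Label $s$ contributes at most $|V|$. So at least $|V|$ of the edges $\{x,xg_t\}$ with $x\in V$, $t\in I_e$ and $t>s$ are open.

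For a fixed $V\subseteq hG_s$, these edges are open independently. Indeed, for $t>s$ and $a\in G_s$, the edge $\{ha,hag_t\}$ has image $\{\psi_t(h)a,\psi_t(h)ag_t\}$. These images are distinct for distinct $a$, because $g_t\notin G_s$.

In a graph of degree at most $\Delta$, a vertex lies in at most $(3\Delta)^k$ connected sets of size $k$. So for fixed $e,s,h$, a set $V$ as above of size $k$ exists with probability at most
\[
(3\Delta)^k\binom{\Delta k}{k}\rho^k\le(9\Delta^2\rho)^k=2^{-k}.
\]
By the Borel--Cantelli lemma, almost surely there are no arbitrarily large such sets. There are countably many triples $(e,s,h)$, so this step is complete.

\paragraph{Step 2: Each set can succeed, whatever happened earlier.}
Fix $s$, and translate every $\xi_t$ by left multiplication with $\psi_t(g_s)$. This leaves $\xi_{<s}=(\xi_1,\dots,\xi_{s-1})$ unchanged and preserves the joint distribution of the other marks. It translates the set of open edges by $g_s$. In particular, it preserves whether $\{1,g_s\}$ is open, and it exchanges $\mathrm{time}_e(1)$ and $\mathrm{time}_e(g_s)$ for every $e$.

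If that edge is open, the sets $Y_s$ before and after the translation therefore cover $X_s$, and one of them has at least half its value. Writing $E_s$ for the event $u_s(Y_s)<u_s(X_s)/2$, we obtain
\begin{equation}\label{eq:past}
\Pr[E_s\mid\xi_{<s}]\le1-\rho/2 .
\end{equation}

\paragraph{Step 3: Joint failures.}
Let $C_s$ consist of $s$ and all $t>s$ with $X_t\cap X_s\ne\emptyset$. The event $E_s$ is determined by $\xi_{<s}$ and $(\xi_t)_{t\in C_s}$, and each $t$ lies in at most $\Delta$ of the sets $C_s$.

Let $E=\bigcap_{s\in\Sigma}E_s$, assume $\Pr[E]>0$, and let $\nu$ be the distribution conditioned on $E$. Let $\eta_t$ be the expected relative entropy, under $\nu$, of the law of $\xi_t$ given $\xi_{<t}$ with respect to the original law of $\xi_t$. The chain rule gives $\sum_t\eta_t=\ln(1/\Pr[E])$.

Fix $s\in\Sigma$. Under $\nu$ and given $\xi_{<s}$, the variables $(\xi_t)_{t\in C_s}$ lie in an event whose original probability is at most $1-\rho/2$, by~\eqref{eq:past}. Their expected relative entropy is thus at least $\rho/2$. By the chain rule, it is a sum over $t\in C_s$ of terms in which $\xi_t$ is conditioned on a part of $\xi_{<t}$. By convexity, each such term is at most $\eta_t$. Hence $\sum_{t\in C_s}\eta_t\ge\rho/2$. Summing over $s\in\Sigma$ gives $\Delta\ln(1/\Pr[E])\ge|\Sigma|\rho/2$, as required.
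\end{proof}

\subsection{A Single Trial}\label{sec:trial}

Put
\[
K=100,\qquad r=D^5,\qquad\theta=1/(3K^2D).
\]
Fix a random bid for each agent $i$ by Lemma~\ref{lem:bid}, and let $\bar b_i$ be its mean.

We first choose budgets. The matrix with entries $\Gamma_{ji}=\ip{y_j}{\bar b_i}/(4\varepsilon)+w_{ij}/(4Q)$ is nonnegative and has column sums at most $1/2$. So $B=\sum_{t\ge0}\Gamma^t\mathbf 1$ is finite and positive, and $\Gamma B\le B$. Thus, for every $j$,
\begin{equation}\label{eq:budget}
\sum_iB_i\ip{y_j}{\bar b_i}\le4\varepsilon B_j,\qquad\sum_iB_iw_{ij}\le4QB_j .
\end{equation}
Number the agents so that $B_1\ge B_2\ge\cdots$.

Each agent owns $r$ \emph{slots}, and $o(s)$ denotes the owner of slot $s$. In a trial, every slot independently draws a bid $b_s$, equal to $B_{o(s)}$ times a copy of its owner's random bid. The \emph{pressure} of $s$ on agent $j$ is
\[
a_{sj}=\min\Big\{1,\ \frac{\ip{y_j}{b_s}}{\theta B_j}\Big\}.
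\]
From~\eqref{eq:budget} and the congestion bound,
\begin{equation}\label{eq:pressure}
\sum_s\E[a_{sj}]\le\frac{4\varepsilon r}{\theta}\le1,\qquad\sum_jB_ja_{sj}\le\frac{\varepsilon B_{o(s)}}{\theta}<B_{o(s)} .
\end{equation}
In particular, $a_{sj}=1$ implies $o(s)<j$.

Agent $i$ \emph{yields} to agent $j$ (possibly $j=i$) if $\sum_{s:\,o(s)\ge i}a_{sj}>2D$. The agents who do not yield to $j$ form a final segment of the order, and their slots have total pressure at most $2D$ on $j$.

For a slot $s$ of agent $j$, let $z_s$ be the sum of $b_{s'}$ over all $s'\ne s$ such that $a_{s'j}<1$ and $o(s')$ does not yield to $j$. The slot \emph{wins} if $u_j(\{b_s>z_s\})\ge1/2$, and otherwise it \emph{loses}. Agent $i$ has a failure of
\begin{itemize}
\item \emph{type I} if $\sum_{j:\ i\text{ yields to }j}w_{ij}>1/4$;
\item \emph{type II} if at least $r/2$ of her slots lose.
\end{itemize}
For each winning slot $s$ of an agent $i$ with neither failure, put
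\[
X_s=\{b_s>z_s\}\setminus\bigcup_{j:\ i\text{ yields to }j}U_j .
\]
Then $X_s\subseteq U_i$ and $u_i(X_s)\ge1/4$. Order these slots by their owners, breaking ties arbitrarily.

\begin{lemma}\label{lem:degenerate}
Each set $X_s$ meets at most $2D$ earlier ones.
\end{lemma}
\begin{proof}
Let $s'$ precede $s$, with owners $i\le j$, and let $e\in X_{s'}\cap X_s$. Since $e\in U_i\cap U_j$, neither owner yields to the other. Since $j\ge i$, we have $a_{si}<1$, and so $b_{s'}(e)>z_{s'}(e)\ge b_s(e)$. If $a_{s'j}<1$, we would likewise get $b_s(e)>b_{s'}(e)$. Hence $a_{s'j}=1$. Among the agents who do not yield to $j$, at most $2D$ slots have this property.
\end{proof}

We finish the trial by applying Lemma~\ref{lem:sparse} to these sets and their owners' valuations, with $\Delta=2D+1$. An agent has a failure of \emph{type III} if she has neither earlier failure and all her sets $Y_s$ have value below $1/8$. Each agent without a failure takes a set $Y_s\subseteq U_i$ of value at least $1/8$. These sets form a $3$-multi-allocation.

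Failures of type I can be strongly correlated, and we treat them in the next subsection. For the other two types we prove a product bound. Let $\delta=\exp(-D)$.

\begin{lemma}\label{lem:joint}
Condition on the bids in a fixed set $J$ of slots. Prescribe type II or type III for each of $\ell$ distinct agents. The probability that all of them have the prescribed failures is at most $\delta^{\ell-8|J|/r}$.
\end{lemma}
\begin{proof}
Failures of type II are determined by the bids. An agent who has a failure of type III has at least $r/2$ sets $X_s$. So, given all bids, Lemma~\ref{lem:sparse} bounds the probability of $k$ prescribed failures of type III by $\exp(-kr/(72\Delta^3))\le\delta^k$.

At most $8|J|/r$ agents own more than $r/8$ slots of $J$, and we ignore them. It now suffices to prove the following: if $T\ne\emptyset$ and each agent in $T$ owns at most $r/8$ slots of $J$, then all of $T$ have failures of type II with probability at most $\delta^{|T|}$. The idea is that adding bids makes this event much more likely, so it must have been unlikely to begin with.

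\paragraph{Step 1: Removing unusual bids.}
Let $\sigma_s=\sum_{j\in T}a_{sj}$. Call $b_s$ \emph{typical} if $\sigma_s\le K\,\E[\sigma_s]$, where the expectation is unconditional. A bid is atypical with probability at most $1/K$, and $\sum_s\E[\sigma_s]\le|T|$ by~\eqref{eq:pressure}.

Let $T'$ consist of the agents in $T$ with fewer than $r/8$ atypical bids outside $J$. Each agent of $T$ is missing from $T'$ independently, with probability at most $2^{-r/8}\exp(r/K)\le\exp(-r/14)$. Therefore
\begin{equation}\label{eq:atypical}
\Pr\big[|T'|<|T|/2\big]\le2^{|T|}\exp(-r|T|/28).
\end{equation}
Call a slot \emph{free} if it is owned by $T'$, lies outside $J$, and has a typical bid. Condition on which bids are typical and on all bids that are not free, and assume $|T'|\ge|T|/2$. The free bids are then independent, each conditioned on being typical. Let $t_j^0\le r$ be the number of free slots of $j\in T'$. If $j$ has a failure of type II, at least $r/4$ of them lose.

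\paragraph{Step 2: A monotone event.}
For $j\in T'$, let $z_j^0$ be the sum of the non-free bids $b_s$ with $a_{sj}<1$ whose owners would not yield to $j$ if only non-free slots were counted. Then $\ip{y_j}{z_j^0}\le2D\theta B_j$.

Consider the experiment in which each $j\in T'$ has $t_j$ independent free slots, where $t_j^0\le t_j\le2r$. Call a free slot $s$ of $j$ \emph{bad} if $u_j(\{b_s>z'_s\})<1/2$, where
\[
z_s'=z_j^0+\sum_{s'\ne s\text{ free},\ a_{s'j}<1}b_{s'} .
\]
Let $E(t)$ be the event that every $j\in T'$ has at least $r/4$ bad slots, and let $P(t)$ be its probability. Adding a free slot keeps bad slots bad, so $P$ is nondecreasing. For $t=t^0$ we have $z'_s\ge z_s$. Hence $P(t^0)$ bounds the probability that we want to estimate.

\paragraph{Step 3: Removing one slot.}
Call $j\in T'$ \emph{crowded} if the free slots have total pressure more than $D$ on her. Free bids are typical and $t_j\le2r$, so their total pressure on $T$ is at most $2K|T|$. Thus in every outcome at most $2K|T|/D$ agents are crowded.

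Suppose that at least $|T|/4$ agents have $t_j>t_j^0$. By averaging, one of them satisfies
\[
\Pr[E(t)\text{ and }j\text{ is crowded}]\le(8K/D)P(t)\le P(t)/50 .
\]
Let $s$ be her last slot, and let $t^-$ be the vector with $s$ removed, so that $E(t^-)\subseteq E(t)$. Given all other bids, if $j$ is not crowded without $s$, then $\ip{y_j}{z'_s}\le3D\theta B_j=B_j/K^2$. In that case Lemma~\ref{lem:bid} shows that $s$ is bad with probability at most $(2/K)/(1-1/K)=2/99$. On the other hand, on $E(t)$ at least one eighth of the free slots of $j$ are bad, and these slots are exchangeable. Therefore
\[
\frac{P(t)}8\ \le\ \Pr[E(t)\text{ and }s\text{ is bad}]\ \le\ \big(P(t)-P(t^-)\big)+\frac{P(t)}{50}+\frac{2P(t)}{99},
\]
which gives $P(t^-)\le0.92\,P(t)$.

Start from $t_j=t_j^0+r$ and repeat this removal until fewer than $|T|/4$ agents have extra slots. This takes at least $r|T|/4$ steps, so $P(t^0)\le0.92^{r|T|/4}$. Since $r=D^5$, the sum of this bound and~\eqref{eq:atypical} is at most $\delta^{|T|}$.
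\end{proof}

\subsection{Combining the Trials}\label{sec:combine}

The number of agents is not bounded in terms of $D$, so every trial may have failures. We let different agents use different trials, in such a way that agents who share an item use the same or consecutive trials.

Run $H$ independent trials, where $2^H>2n$. Each agent has a \emph{level} $k_i$, initially $1$. Agent $i$ is \emph{blocked} if
\[
\sum_{j:\ k_j\ge k_i+2}w_{ij}>1/16 .
\]
While some agent $i$ is blocked or has a failure in trial $k_i$, raise the level of the first such agent by one. The process \emph{aborts} as soon as an agent is raised from level $H$.

\begin{lemma}\label{lem:abort}
With positive probability, the process does not abort.
\end{lemma}
\begin{proof}
We trace an abort back to a sequence of causes, and take a union bound over such sequences.

\paragraph{Step 1: Pointers and witnesses.}
Fix trials for which the process aborts. Call $(i,k)$ a \emph{state} if agent $i$ was raised from level $k$. Give each state one cause: blocking, or a failure of type I, II or III in trial $k$. We make some further random choices, independently for different states.

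If the cause is blocking, choose one of the agents $j$ who then had $k_j\ge k+2$, with probability proportional to $w_{ij}$. This probability is at most $16w_{ij}$. The state points to $(j,k+1)$. If the cause is a failure, the state points to $(i,k-1)$.

If the cause is of type I, also choose an agent $j$ to whom $i$ yields in trial $k$, with probability proportional to $w_{ij}$. Then draw $D$ slots with owners at least $i$, one after another without replacement, with probabilities proportional to $a_{sj}$. Call this sequence the \emph{witness} $W$. At each draw the remaining pressure exceeds $D$. Hence
\begin{equation}\label{eq:witness}
\Pr[j,W]\le4w_{ij}\prod_{s\in W}\frac{a_{sj}}D,\qquad\Pr[s\in W]\le\kappa_{si}:=\mathbf 1[i\le o(s)]\sum_j4w_{ij}a_{sj}.
\end{equation}
The number $\kappa_{si}$ depends only on the bid $b_s$. Since $i\le o(s)$ implies $B_i\ge B_{o(s)}$, inequalities~\eqref{eq:budget} and~\eqref{eq:pressure} give
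\begin{equation}\label{eq:jump}
\sum_i\kappa_{si}\ \le\ \frac4{B_{o(s)}}\sum_ja_{sj}\sum_iB_iw_{ij}\ \le\ \frac{16Q}{B_{o(s)}}\sum_jB_ja_{sj}\ \le\ 16Q .
\end{equation}

\paragraph{Step 2: Certificates.}
Every pointer leads to a state that arose earlier in the process, or to level $0$. So the pointers give a path of distinct states from level $H$ to level $0$. We shorten it to make the witnesses disjoint. Walk along the path. On reaching a state $(i,k)$ of type I, find the last state $(i',k)$ of type I on the path whose witness shares a slot with that of $(i,k)$. Possibly $i'=i$. Continue from $(i',k-1)$.

Record the result as a \emph{certificate}, which consists of the starting agent and a sequence of steps. A step from $(i,k)$ has one of the following forms and weights, with all random quantities taken from trial $k$.
\begin{itemize}
\item An up step to $(j,k+1)$ has weight $16w_{ij}$.
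\item A down step of type II or III goes to $(i,k-1)$. Its weight is the indicator of that failure.
\item A down step of type I specifies $j$ and $W$, and has weight $4w_{ij}\prod_{s\in W}(a_{sj}/D)$. It either goes to $(i,k-1)$, or specifies a slot $s\in W$ and an agent $i'\ne i$ and goes to $(i',k-1)$. In the second case we say that it \emph{jumps} to $(i',k)$, and we multiply its weight by $\kappa_{si'}$.
\end{itemize}
We consider only certificates in which the starting points of steps and the targets of jumps are all distinct, and in which witnesses at the same level are disjoint. The shortened path has both properties.

The choices at different states are independent. So by~\eqref{eq:witness}, given the trials, a certificate is produced with probability at most the product of its weights. The probability of aborting is therefore at most the sum, over all certificates, of the expected product of weights.

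\paragraph{Step 3: Summing the weights.}
Fix a certificate with $\ell_1$ steps of type I and $\ell_2$ steps of type II or III. Condition on the $D\ell_1$ bids in its witnesses, which determine the weights of type I. Apply Lemma~\ref{lem:joint} in each trial. Since $8D\le r$, the product of the $\ell_2$ indicators has conditional expectation at most $\delta^{\ell_2-\ell_1}$. The weights of type I are independent, because they involve disjoint sets of bids.

The expected product of weights is thus at most a product of deterministic \emph{charges}. An up step is charged $16w_{ij}$, a step of type II or III is charged $\delta$, and a step of type I is charged $\delta^{-1}$ times its expected weight.

From any $(i,k)$, the charges of all possible up steps sum to at most $16Q$. For steps of type I, summing over the possible jumps gives a factor at most $1+16QD$, by~\eqref{eq:jump}. The slots of a witness are distinct, so $\sum_W\E\prod_{s\in W}a_{sj}\le1$ by~\eqref{eq:pressure}. As $D^{-D}\le\delta^2$, the charges of all possible down steps sum to at most
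\[
2\delta+\delta^{-1}\cdot4Q\cdot D^{-D}(1+16QD)\ \le\ 70Q^2D\delta .
\]

A certificate with $\ell$ down steps has $\ell-H\ge0$ up steps, and these can be interleaved in at most $4^\ell$ ways. Since $Q^3\delta=\exp(-D/4)$, the process aborts with probability at most
\[
n\sum_{\ell\ge H}\big(4\cdot16Q\cdot70Q^2D\delta\big)^\ell\ \le\ n\sum_{\ell\ge H}2^{-\ell}\ <\ 1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take trials for which the process stops without aborting. Agent $i$ has no failure in trial $k_i$, so she receives there a subset of $U_i$ of value at least $1/8$. Remove from it every $U_j$ with $k_j\ge k_i+2$. She is not blocked, so the remaining value is at least $1/16$.

Two agents who still share an item have levels that differ by at most one. Each trial uses an item at most three times, so we have a $6$-multi-allocation. Undoing the doubling of Lemma~\ref{lem:overlap} leaves every agent with value at least $1/32$.
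\end{proof}

\section{Conclusion}

Shapley value fairness extends to indivisible items with monotone subadditive valuations. Up to one item, the worst-case ratio remains $\Theta(\ln n)$, and on each instance a single allocation comes within $O((\log^* n)^2)$ of the best lottery. The second statement uses no property of the Shapley value. For these valuations, any entitlements that can be met in expectation can be met in one outcome, up to the same losses.

Two questions remain. The first is the true order of the loss in Theorem~\ref{thm:main}. Our proof pays one factor $\log^* n$ to find a class for each agent and another to serve the classes separately. The second is whether such a rounding can be computed with polynomially many demand queries. Our proof relies on minimax strategies, infinite trees and the non-constructive Theorem~\ref{thm:feige}.

\end{document}
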